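# FALSE DISCOVERY RATE CONTROL FOR OVERLAPPING GENE-SETS UNDER ARBITRARY CORRELATION

Claude

*Autonomous unpublished manuscript*

Gene-sets are often screened by applying a sum-of-squares two-sample test to each set and passing the $P$-values to the Benjamini–Hochberg procedure. For single genes this practice is known to fail under some correlations. We prove that for sets of high effective dimension it controls the false discovery rate asymptotically, at every level below $1/2$. The overlaps, the correlations between sets and the alternatives are arbitrary. The populations may be non-Gaussian with unknown and unequal covariances, and under sub-exponential tails the number of sets may grow exponentially in a power of the sample size and dimension. The false discovery proportion behaves as in an explicit Gaussian model. The main tool is a new anti-concentration inequality for the Benjamini–Hochberg procedure.

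*Key words and phrases.* Anti-concentration, false discovery rate, Gaussian approximation, gene-set testing, large $p$ small $n$.

**1. Introduction.** A gene-set study is high-dimensional in two ways: a set may contain more genes than there are subjects, and there are many sets. Let $X_{i1},\ldots,X_{in_i}\in R^p$, $i=1,2$, be two independent i.i.d. samples with means $\mu_i$ and covariances $\Sigma_i$. Let $\mathcal S_1,\ldots,\mathcal S_q$ be given subsets of the $p$ genes, and let $\Pi_g$ be the coordinate projection onto $\mathcal S_g$. The hypotheses are

$$H_{0g}:\Pi_g\mu_1=\Pi_g\mu_2,\qquad g=1,\ldots,q.\tag{1.1}$$

Chen and Qin (2010) constructed a test of one such hypothesis that needs no relation between dimension and sample size. They proposed to control the false discovery rate (FDR) across sets by the procedure of Benjamini and Hochberg (1995), called BH below. Their leukemia study shows why this step is delicate: a significant biological-process set overlapped, on average, about 199 other significant sets. A limit theorem for one set says nothing about the FDR under such dependence.

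Existing theory does not settle the matter. Benjamini and Yekutieli (2001) prove control under positive regression dependence, an exact property that approximate $P$-values need not have. Their bound for arbitrary dependence loses a factor of order $\log q$. The asymptotic results of Storey, Taylor and Siegmund (2004) and Liu and Shao (2014) require weak dependence, which heavy overlap violates. Fan, Hall and Yao (2007) study how many $P$-values can be accurately calibrated, but even exact $P$-values do not suffice. Dobriban (2026) shows that BH can exceed its level for correlated two-sided Gaussian tests, which is (1.1) with one gene per set, and Lei (2026) obtains larger violations. Wei (2026) bounds the FDR of overlapping Gaussian group tests uniformly in $q$, by a quantity larger than the nominal level.

We show that high dimension restores control at the nominal level. The starting point is classical. Sums of squares of centered Gaussian variables are nonnegatively correlated, whatever the correlations of the variables themselves. For fixed $q$, the statistics therefore converge to a model covered by Benjamini and Yekutieli (2001).

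The difficulty arises when $q$ is large. The number of BH rejections is discontinuous in the data, and a minute perturbation can move it from zero to order $q$. A Gaussian approximation is useful at a prescribed level only if such configurations are rare. For maxima, this role is played by the anti-concentration inequality of Chernozhukov, Chetverikov and Kato (2015). The extension to the $k$th largest coordinate in Kozbur (2021) deteriorates with $k$. Some loss is unavoidable, since central order statistics can be nearly deterministic, and BH uses all the order statistics. We prove an inequality for the BH procedure itself, with only polylogarithmic dependence on $q$. It yields a Gaussian approximation to the whole distribution of the false discovery proportion. To our knowledge, neither result was available without weak dependence or a special factor structure.

Section 2 defines the procedure, and Section 3 states the results. Section 4 discusses their scope in gene-set testing. The proofs are in Section 5.

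**2. Test statistics.** Write $\langle x,y\rangle_g=x'\Pi_gy$ and $n=\min(n_1,n_2)\ge4$. The Chen–Qin statistic for $\mathcal S_g$ is

$$T_g=\sum_{i=1}^2\frac{\sum_{j\ne k}\langle X_{ij},X_{ik}\rangle_g}{n_i(n_i-1)}-\frac{2\sum_{j,k}\langle X_{1j},X_{2k}\rangle_g}{n_1n_2}.$$

With $t_{il,g}=\operatorname{tr}(\Pi_g\Sigma_i\Pi_g\Sigma_l)$, its null variance is

$$\sigma_g^2=\frac{2t_{11,g}}{n_1(n_1-1)}+\frac{2t_{22,g}}{n_2(n_2-1)}+\frac{4t_{12,g}}{n_1n_2}.$$

We estimate $t_{il,g}$ by averaging $\langle X_{ij_1}-X_{ij_2},X_{lj_3}-X_{lj_4}\rangle_g^2/4$ over all choices of four distinct observations. These are the unbiased, location-invariant estimators of Li and Chen (2012). We use them because the original estimators have a bias that depends on $\mu_i$. Substitution gives $\hat\sigma_g^2$. Put $Q_g=T_g/\hat\sigma_g$, with $Q_g=0$ if $\hat\sigma_g=0$. The $P$-value is $\bar\Phi(Q_g)$, where $\bar\Phi=1-\Phi$, and $\Phi$ and $\phi$ are the standard normal distribution function and density.

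For $x\in R^q$ and a level $\alpha\in(0,1)$, define

$$N(x,z)=\#\{g:x_g\ge z\},\qquad K_\alpha(z)=q\bar\Phi(z)/\alpha,$$

$$\tau(x,\alpha)=\inf\{z:N(x,z)\ge K_\alpha(z)\},$$

with $\inf\emptyset=\infty$. BH rejects the hypotheses with $x_g\ge\tau(x,\alpha)$. Let $R(x,\alpha)$ be their number. If $\tau=\tau(x,\alpha)$ is finite, then

$$R(x,\alpha)=N(x,\tau)=K_\alpha(\tau).\tag{2.1}$$

Let $\mathcal H_0$ be the set of true nulls, $\pi_0=|\mathcal H_0|/q$, and $V(x,\alpha)$ the number of rejections in $\mathcal H_0$. The false discovery proportion is $\mathrm{FDP}(x,\alpha)=V/\max(R,1)$. The FDR of the procedure is $E\,\mathrm{FDP}(Q,\alpha)$, where $Q=(Q_1,\ldots,Q_q)$.

**3. Main results.** Put $\Delta=\mu_1-\mu_2$, $\Omega=\Sigma_1/n_1+\Sigma_2/n_2=(\omega_{jk})$ and $\Omega_g=\Pi_g\Omega\Pi_g$, which we assume is nonzero. With $\|\cdot\|$ the Euclidean or operator norm, let

$$d=\min_g\frac{\operatorname{tr}(\Omega_g^2)}{\|\Omega_g\|^2},\qquad m=\min(n,d).\tag{3.1}$$

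Thus $d$ is the smallest effective dimension of a set. The requirement $d\to\infty$ is equivalent to $\operatorname{tr}(\Omega_g^4)=o\{\operatorname{tr}^2(\Omega_g^2)\}$ uniformly in $g$, which is the trace condition of Chen and Qin (2010) applied to $\Omega_g$. It concerns one set at a time.

Let $\|\cdot\|_r$ denote the $L^r$ norm. Our only distributional assumption is that, for some $r\ge4$ and $\kappa\ge1$,

$$\|v'(X_{i1}-\mu_i)\|_r\le\kappa(v'\Sigma_iv)^{1/2}\qquad\text{for all }v\in R^p,\ i=1,2.\tag{3.2}$$

The factor model of Chen and Qin satisfies (3.2) with $r=4$. The number of sets enters through

$$B=\kappa r q^{1/r}.$$

If (3.2) holds for every $r$ with $\kappa=\kappa_0r$, then taking $r=\max(4,\log q)$ gives $B\le e\kappa_0\max(4,\log q)^2$. This covers Gaussian and log-concave populations, and factor models with independent, uniformly sub-exponential innovations.

Set $s_g^2=2\operatorname{tr}(\Omega_g^2)$. The Gaussian counterpart of $Q$ is $Y\sim N(\theta,\rho)$, where

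$$\theta_g=\frac{\|\Pi_g\Delta\|^2}{s_g}\ge0,\qquad \rho_{gh}=\frac2{s_gs_h}\sum_{j\in\mathcal S_g}\sum_{k\in\mathcal S_h}\omega_{jk}^2\ge0.\tag{3.3}$$

THEOREM 1. *There is a numerical constant $c>0$, and for each $\alpha\in(0,1/2)$ a constant $C=C(\alpha)$, with the following property. If (3.2) holds and $B\le m^c$, then*

$$E\,\mathrm{FDP}(Q,\alpha)\le\pi_0\alpha+Cm^{-c}.$$

*Moreover, $Q$ and $Y$ can be coupled so that, with probability at least $1-Cm^{-c}$,*

$$|\mathrm{FDP}(Q,\alpha)-\mathrm{FDP}(Y,\alpha)|\le Cm^{-c},\qquad |R(Q,\alpha)-R(Y,\alpha)|\le Cm^{-c}R(Y,\alpha).$$

Nothing further is assumed about $p$, $n_1/n_2$, the overlaps, the correlations between sets, or the number and size of the effects. Under sub-exponential tails, the theorem allows $\log q=o(m^{c/2})$.

Call a Gaussian vector in $R^q$ *positive* if it has unit variances, nonnegative means and nonnegative correlations. Its covariance may be singular. The next result is the anti-concentration inequality behind Theorem 1.

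THEOREM 2. *For each $\alpha\in(0,1/2)$ there is $L_0=L_0(\alpha)$ such that, for every positive Gaussian vector $Y$, every $L\ge\max(L_0,\log q)$ and $\delta=L^{-25}$,*

$$P\{R(Y,\alpha e^{\delta})>(1+1/L)\,R(Y,\alpha e^{-\delta})\}\le1/L.$$

The rejection count jumps when $N(Y,\cdot)$ nearly touches $K_\alpha$ without crossing it. Such tangencies occur in the exchangeable models of Finner, Dickhaus and Roters (2007), at particular values of the common factor. Theorem 2 shows that they are rare in every positive model.

The proof divides the coordinates near a tangency into two groups. Those in the first group can all be raised by one short shift of the underlying Gaussian vector. Those in the second are almost uncorrelated. They obey a law of large numbers and, because the means are nonnegative, their count falls more slowly than $K_\alpha$. A short shift therefore turns a tangency into a crossing.

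Theorem 2 leads to a transfer principle that is not specific to gene-sets. Let $\bar x$ be $x$ with each coordinate truncated to $[-L,L]$. Let $\mathcal F_L$ consist of the $C^3$ functions on $R^q$ such that, for all $x$,

$$f(x)=f(\bar x),\qquad|f(x)|\le1,\qquad\sum_{g_1,\ldots,g_k}|\partial_{g_1}\cdots\partial_{g_k}f(x)|\le1\quad(k=1,2,3).$$

Put $\mathcal D_L(U,Y)=\sup_{f\in\mathcal F_L}|Ef(U)-Ef(Y)|$.

THEOREM 3. *For each $\alpha\in(0,1/2)$ there are $L_0$ and $C$ with the following property. Let $Y$ be positive Gaussian, $\mathcal H_0=\{g:EY_g=0\}$ and $L\ge\max(L_0,\log q)$. Any random vector $U$ with $\mathcal D_L(U,Y)\le L^{-250}$ can be coupled with $Y$ so that, with probability at least $1-2/L$,*

$$|\mathrm{FDP}(U,\alpha)-\mathrm{FDP}(Y,\alpha)|\le C/L,\qquad|R(U,\alpha)-R(Y,\alpha)|\le CR(Y,\alpha)/L.$$

*In addition, $E\,\mathrm{FDP}(U,\alpha)\le\pi_0\alpha+C/L$.*

**4. Gene-set testing.** By (3.3), overlap and gene correlation affect the procedure only through $\theta$ and $\rho$. For uncorrelated genes with equal variances, $\rho_{gh}=|\mathcal S_g\cap\mathcal S_h|/(|\mathcal S_g||\mathcal S_h|)^{1/2}$. When many sets share a large core, these correlations do not vanish and the FDP need not concentrate. Theorem 1 still describes its distribution. It also shows that the Benjamini–Yekutieli correction, a factor of about $6.9$ when $q=575$, is asymptotically unnecessary.

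The result has limits. It does not cover sets dominated by a few factors, for which $d$ stays bounded. The exponent $c$ produced by the proof is very small, so the bound gives no numerical guarantee at the sample sizes of the leukemia study. We have not determined the best exponent. However, a restriction of the form $\log q\le m^c$ is necessary.

PROPOSITION 1. *Fix $\alpha\in(0,1/2)$. If $d\to\infty$ through the integers and $(\log q)/d^{1/3}\to\infty$, there are Gaussian designs with these $q$ and $d$, and with $n\ge d$, for which the FDR tends to one.*

The sign of $\rho$ is needed for more than the FDR bound in the Gaussian model. Without it, Theorem 2 itself is false.

PROPOSITION 2. *Fix $\alpha\in(0,1/2)$. There are $c_0,C>0$ such that, for all large $q$, some Gaussian vector with unit variances and nonnegative means satisfies*

$$P\{R(Y,\alpha e^{-C/q})=0,\ R(Y,\alpha e^{C/q})\ge c_0q\}\ge c_0.$$

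**5. Technical details.** Below, $C$ and $c_0$ are positive constants that depend at most on $\alpha$ and may change between occurrences. In Sections 5.1 and 5.2, $L\ge\log q$, and $L$ exceeds a sufficiently large constant depending on $\alpha$.

5.1. *Anti-concentration.* Write $K=K_\alpha$, $k(y)=q\phi(y)/\alpha=-dK/dy$ and $M=\bar\Phi/\phi$, so that $K=Mk$. The standard bounds for Mills' ratio give, for $x\ge0$,

$$\frac1{1+x}\le M(x)\le2,\qquad-\frac d{dx}\log M(x)\ge\frac{c_0}{1+x}.\tag{5.1}$$

On $[0,4\sqrt L]$, therefore, $k\ge K/2$, and $\log K$ and $\log k$ are $5\sqrt L$-Lipschitz. Fix $y_0>0$ with $\bar\Phi(y_0)>\alpha$. By (2.1), every finite threshold at a level in $[\alpha e^{-\delta},\alpha e^\delta]$ lies in $[y_0,2\sqrt L]$.

Represent the positive Gaussian vector as $Y_g=\theta_g+u_g'Z$, where $Z$ is standard normal and the $u_g$ are unit vectors with $u_g'u_h=\rho_{gh}\ge0$. Write $N(y)=N(Y,y)$ and $u(S)=\sum_{g\in S}u_g$. Expanding the squared norms shows that

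$$\Big\|\sum_g a_gu_g\Big\|\le\Big\|\sum_g a_g^*u_g\Big\|\qquad\text{whenever }|a_g|\le a_g^*.\tag{5.2}$$

We use two Gaussian inequalities. First, a $\lambda$-Lipschitz function of $Z$ deviates from its mean by more than $L\lambda$, in a specified direction, with probability at most $e^{-L^2/2}$. Second, suppose that the $\zeta_g$ are jointly Gaussian, each standard normal, and that their correlation matrix has operator norm at most $\beta$. Then, for measurable $f_g\ge0$,

$$E\prod_gf_g(\zeta_g)\le\prod_g\{Ef_g(\zeta_g)^\beta\}^{1/\beta}.\tag{5.3}$$

This form of the Brascamp–Lieb inequality is Theorem 1(i) of Chen, Dafnis and Paouris (2015).

The first lemma produces the two groups described after Theorem 2. Its quadratic program is the dual of a soft-margin classification problem.

LEMMA 1. *Let $I\subset\{1,\ldots,q\}$ be nonempty and $\beta>0$. There are a set $S\subset I$ and a unit vector $v$ such that:*

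(a) *$\sum_{h\in S}\rho_{gh}\le\beta$ for every $g\in S$;*

(b) *$u_g'v\ge0$ for every $g$, and $u_g'v\ge(\beta/|I|)^{1/2}$ for $g\in I\setminus S$.*

PROOF. Minimize $\|\sum_{g\in I}\lambda_gu_g\|^2-2\beta\sum_{g\in I}\lambda_g$ over $\lambda\in[0,1]^I$, and let $u=\sum\lambda_gu_g$ at a minimizer. Optimality gives $u_g'u\ge\beta$ if $\lambda_g<1$, and $u_g'u\le\beta$ if $\lambda_g>0$. In particular $\lambda\ne0$, so $u\ne0$ by (5.2). Also $\|u\|^2=\sum\lambda_gu_g'u\le\beta|I|$. Take $S=\{g:\lambda_g=1\}$ and $v=u/\|u\|$. Both assertions follow because $\rho_{gh}\ge0$. □

Set $\eta=b=L^{-2}$ and $a=(1-b^2)^{1/2}$. Write $Z=aZ_1+bZ_2$, with $Z_1,Z_2$ independent and standard normal, and put $\xi_g=\theta_g+au_g'Z_1$. Define

$$f_S(y)=\sum_{g\in S}\frac1b\,\phi\Big(\frac{y-\xi_g}b\Big),\qquad F(y)=\max\{f_S(y):\|u(S)\|\le L^{-14}K(y)\}.$$

Given $Z_1$, the function $f_S$ is the intensity of the points $(Y_g)_{g\in S}$. The next lemma says that almost uncorrelated coordinates can reach the critical intensity $k(y)$ only if BH has already crossed.

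LEMMA 2. *For each $y\in[y_0,3\sqrt L]$, at least one of the events*

$$\{F(y)>(1-3\eta)k(y)\},\qquad\{N(y-L^{-3})<(1+\eta)K(y-L^{-3})\}$$

*has probability at most $e^{-L^2/2}$.*

PROOF. By (5.2), $F(y)$ is Lipschitz in $Z_1$ with constant $b^{-2}L^{-14}K(y)\le2L^{-10}k(y)$. If $EF(y)\le(1-4\eta)k(y)$, concentration bounds the probability of the first event. Assume instead that $EF(y)>(1-4\eta)k(y)$.

Let $S(Z_1)$ be the maximizing set, with ties broken in a fixed order. Let $\gamma_g(x)=P\{g\in S(G)\}$, where $G$ has an $N(ax,b^2)$ component along $u_g$ and an independent standard normal component orthogonal to $u_g$. This is the law of $Z_1$ given $u_g'Z=x$. With $x_g=y-\theta_g$, Bayes' formula gives

$$EF(y)=\sum_g\gamma_g(x_g)\phi(x_g).$$

The terms with $\theta_g<1/L$ total at most $q\phi(y)e^{3/\sqrt L}\le k(y)/2$. The others therefore total at least $k(y)/3$. Write $x^+=\max(x,0)$. By (5.1), $M(x_g^+)\ge M(y)$ for all $g$, and $M(x_g^+)\ge(1+c_0L^{-3/2})M(y)$ when $\theta_g\ge1/L$. Since $\eta=L^{-2}$, it follows that

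$$\sum_g\gamma_g(x_g)\phi(x_g)M(x_g^+)\ge(1+c_0L^{-3/2})K(y).\tag{5.4}$$

We now convert intensity at $y$ into mass above $y$. Let $Z_3,Z_4$ be further independent standard normal vectors. Put $J=\lceil L^7\rceil$ and

$$Z(t)=Z\cos t+Z_3\sin t,\qquad G_j=aZ(2\pi j/J)+bZ_4,\qquad S^*=\bigcup_{j=1}^JS(G_j).$$

By (5.2) and the triangle inequality, $\|u(S^*)\|\le JL^{-14}K(y)$.

Fix $g$. Let $\zeta=u_g'Z$, $\tilde\zeta=u_g'Z_3$ and $A=(\zeta^2+\tilde\zeta^2)^{1/2}$, and consider the event $E_g=\{\zeta\ge x_g^+,\ A\ge|x_g|\}$. Its probability is $\bar\Phi(x_g)$ if $x_g\ge0$, and $e^{-x_g^2/2}/2$ otherwise. In both cases,

$$P(E_g)=\phi(x_g)M(x_g^+).$$

On $E_g$ we have $Y_g\ge y$, and the sinusoid $u_g'Z(t)$ takes the value $x_g$. If also $A\le L$, we can choose $j$ as a function of $(\zeta,\tilde\zeta)$ so that $x=u_g'Z(2\pi j/J)$ satisfies $|x-x_g|\le2\pi L/J$. Given $(\zeta,\tilde\zeta)$, the vector $G_j$ has exactly the law that defines $\gamma_g(x)$.

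Since $|x-x_g|/b\le2\pi L^{-4}$, the density ratio of $N(ax,b^2)$ to $N(ax_g,b^2)$ is at least $1-\eta$ within $Lb$ of $ax_g$. Hence $\gamma_g(x)\ge(1-\eta)\gamma_g(x_g)-e^{-L^2/2}$. As $P(A>L)=e^{-L^2/2}$, we obtain

$$P(g\in S^*,\,Y_g\ge y)\ge(1-\eta)\gamma_g(x_g)\phi(x_g)M(x_g^+)-2e^{-L^2/2}.$$

Sum over $g$, and use (5.4) and $K(y)\ge qe^{-5L}$. This gives

$$E\,\#\{g\in S^*:Y_g\ge y\}\ge(1+c_0L^{-3/2})K(y).\tag{5.5}$$

Let $\psi$ equal zero below $y-L^{-3}$, equal one above $y$, and be linear in between. Define

$$H=\max\Big\{\sum_{g\in S}\psi(Y_g):\|u(S)\|\le JL^{-14}K(y)\Big\}.$$

Then $\#\{g\in S^*:Y_g\ge y\}\le H\le N(y-L^{-3})$. By (5.2), $H$ is Lipschitz in $Z$ with constant $2L^{-4}K(y)$. Concentration and (5.5) show that, with probability at least $1-e^{-L^2/2}$,

$$N(y-L^{-3})\ge(1+c_0L^{-3/2}-2L^{-3})K(y)\ge(1+\eta)K(y-L^{-3}).\qquad\square$$

PROOF OF THEOREM 2. Write $\tau=\tau(Y,\alpha e^\delta)$. The event in the theorem cannot occur if $\tau=\infty$. Nor can it occur if $\tau(Y,\alpha e^{-\delta})\le\tau+2\eta$, because (2.1) then bounds the ratio of the two counts by $\exp(10L^{-3/2})$.

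Cover $[y_0,2\sqrt L]$ by at most $3L^{5/2}$ intervals $[z,z+\eta)$ with $z\in[y_0,2\sqrt L]$. It suffices to show, for each of them, that

$$\mathcal A=\{\tau\in[z,z+\eta),\ \ N(y)<e^\delta K(y)\text{ for all }y\le z+2\eta\}$$

has probability at most $L^{-4}$.

Put $w=L^{-22}$. Let $\mathcal G$ be the grid in $[z,z+\eta)$ that starts at $z$ and has spacing $\eta w/2$. It has at most $3L^{22}$ points. For $y\in\mathcal G$, the second event in Lemma 2 contains $\mathcal A$. We may therefore assume that the first event has probability at most $e^{-L^2/2}$ for every $y\in\mathcal G$.

Let $I=\{g:\xi_g\ge z-1/L\}$. When $I$ is nonempty, take $S$ and $v$ from Lemma 1 with $\beta=L^{-30}K(z)$; otherwise take $S=\emptyset$ and $v=u_1$. These depend only on $Z_1$. Consider the events

$$\begin{aligned}
\mathcal E_1&=\{1\le|I|\le2K(z),\ \ F(y)\le(1-3\eta)k(y)\text{ for all }y\in\mathcal G\},\\
\mathcal E_2&=\{\max_g|Y_g-\xi_g|\le1/L\},\\
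\mathcal E_3&=\{n_S(y)\le(1-\eta)wk(y)\text{ for all }y\in\mathcal G\},
\end{aligned}$$

where $n_S(y)=\#\{g\in S:y\le Y_g<y+(1+\eta/2)w\}$.

We have $P(\mathcal E_2^c)\le qe^{-L^2/2}$. On $\mathcal A\cap\mathcal E_2$, the set $I$ contains every $g$ with $Y_g\ge z$, and

$$1\le|I|\le N(z-2/L)<e^\delta K(z-2/L)\le2K(z).$$

Thus $P(\mathcal A\cap\mathcal E_2\cap\mathcal E_1^c)\le3L^{22}e^{-L^2/2}$.

Now condition on a value of $Z_1$ in $\mathcal E_1$, and let $y\in\mathcal G$. By Lemma 1(a), $\|u(S)\|\le(\beta|I|)^{1/2}\le L^{-14}K(y)$. Hence $f_S(y)\le(1-3\eta)k(y)$. The derivative of $f_S$ is bounded in absolute value by $|S|b^{-2}\le CL^4k(y)$, so

$$E\{n_S(y)\mid Z_1\}\le(1-2\eta)wk(y).$$

Lemma 1(a) also bounds the operator norm of $(\rho_{gh})_{g,h\in S}$ by $\beta$. Inequality (5.3) gives, for $t>0$,

$$E\{e^{tn_S(y)/\beta}\mid Z_1\}\le\exp\{(e^t-1)(1-2\eta)wk(y)/\beta\}.$$

Taking $t=\eta/2$ yields

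$$P\{n_S(y)>(1-\eta)wk(y)\mid Z_1\}\le\exp\{-\eta^2wk(y)/(4\beta)\}\le e^{-c_0L^4}.$$

Consequently $\mathcal E=\mathcal A\cap\mathcal E_1\cap\mathcal E_2\cap\mathcal E_3$ satisfies $P(\mathcal A\setminus\mathcal E)\le e^{-L}$.

Take $(Z_1,Z_2)\in\mathcal E$, with threshold $\tau$, and replace $Z_2$ by $Z_2+tv$, where $t\ge L^{-4}$. By Lemma 1(b), no coordinate of $Y$ decreases. Each coordinate in $I\setminus S$ increases by at least

$$bt(\beta/|I|)^{1/2}\ge L^{-21}/\sqrt2\ge w.$$

Choose $y\in\mathcal G$ with $y\le\tau<y+\eta w/2$. A coordinate that was at least $\tau$ before the shift is at least $\tau+w$ afterward, unless it is counted by $n_S(y)$. Moreover, $K(\tau)-K(\tau+w)\ge(1-\eta/2)wk(y)$. The new count at $\tau+w$ is therefore at least

$$\begin{aligned}
e^{-\delta}K(\tau)-(1-\eta)wk(y)&\ge K(\tau+w)+\tfrac12\eta wk(y)-\delta K(\tau)\\
&\ge e^\delta K(\tau+w).
\end{aligned}$$

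The last step uses $\eta w=L\delta$ and $k(y)\ge K(\tau)/2$. Since $\tau+w\le z+2\eta$, the shifted point is outside $\mathcal A$.

For fixed $Z_1$, the event $\mathcal E$ thus meets each line parallel to $v$ in a set of diameter at most $L^{-4}$. Conditioning also on the component of $Z_2$ orthogonal to $v$ gives $P(\mathcal E)\le L^{-4}/\sqrt{2\pi}$. Hence $P(\mathcal A)\le L^{-4}$. □

5.2. *The transfer principle.* We smooth the logarithms of the counts, in the spirit of the smooth maximum of Chernozhukov, Chetverikov and Kato (2013). Put $\varepsilon=L^{-26}$ and $N_I(x,z)=\#\{g\in I:x_g\ge z\}$.

LEMMA 3. *If $\mathcal D_L(U,Y)\le L^{-250}$, there is a coupling under which the following holds with probability at least $1-1/L$. For all $z\in[0,L]$, and for both $I=\{1,\ldots,q\}$ and $I=\mathcal H_0$,*

$$N_I(U,z)\le e^{4\varepsilon}N_I(Y,z-2\varepsilon),\qquad N_I(Y,z)\le e^{4\varepsilon}N_I(U,z-2\varepsilon).\tag{5.6}$$

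PROOF. An empty $I$ can be ignored. Fix a smooth $\chi:R\to[0,1]$ that equals one on $(-\infty,-1]$ and zero on $[0,\infty)$. Let $\psi(t)=\exp\{-2L\chi(t/\varepsilon)\}$. For the points $z_j=j\varepsilon\in[0,L]$, define

$$\ell_{I,j}(x)=\log\sum_{g\in I}\psi(x_g-z_j).$$

These functions depend only on $\bar x$, and

$$N_I(x,z_j)\le\exp\ell_{I,j}(x)\le N_I(x,z_j-\varepsilon)+e^{-L}.\tag{5.7}$$

Put $\Lambda=L/\varepsilon=L^{27}$. For $k\le3$ we have $|\psi^{(k)}|\le C\Lambda^k\psi$. The absolute partial derivatives of $\ell_{I,j}$ of order $k$ therefore sum to at most $C\Lambda^k$. The vector $\ell=(\ell_{I,j})$ has at most $4\Lambda$ coordinates.

For a Borel set $A$, let $A^\varepsilon$ be its closed $\varepsilon$-neighborhood in the maximum norm. Convolve the indicator of $A^\varepsilon$ with a product of smooth densities, each a fixed density on $[-1,1]$ rescaled by $\varepsilon$. The result $\Psi$ satisfies $1_A\le\Psi\le1_{A^{2\varepsilon}}$. Its absolute partial derivatives of order $k$ sum to at most $C(\Lambda/\varepsilon)^k\le C\Lambda^{2k}$. By the chain rule, $(\Psi\circ\ell)/(C\Lambda^9)\in\mathcal F_L$. Since $\Lambda^9=L^{243}$,

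$$P\{\ell(U)\in A\}\le P\{\ell(Y)\in A^{2\varepsilon}\}+1/L.$$

By the theorem of Strassen (1965), this inequality for all $A$ yields a coupling with $\|\ell(U)-\ell(Y)\|_\infty\le3\varepsilon$ outside an event of probability at most $1/L$. Regular conditional distributions extend it to a coupling of $U$ and $Y$.

Outside the exceptional event, (5.7) gives $N_I(U,z)\le e^{3\varepsilon}\{N_I(Y,z-2\varepsilon)+e^{-L}\}$. If the count on the right is zero, so is the integer on the left. Otherwise $e^{-L}$ is absorbed by a factor $e^\varepsilon$. The other inequality is symmetric. □

PROOF OF THEOREM 3. Let $R_\pm$ and $V_\pm$ be the counts for $Y$ at the levels $\alpha e^{\pm\delta}$. Suppose that (5.6) holds. If $\tau=\tau(U,\alpha)$ is finite, then, because $\delta=L\varepsilon$,

$$N(Y,\tau-2\varepsilon)\ge e^{-4\varepsilon}K(\tau)\ge e^{-\delta}K(\tau-2\varepsilon).$$

Thus $\tau(Y,\alpha e^\delta)\le\tau-2\varepsilon$, and (5.6) gives the upper bounds in

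$$e^{-4\varepsilon}R_-\le R(U,\alpha)\le e^{4\varepsilon}R_+,\qquad e^{-4\varepsilon}V_-\le V(U,\alpha)\le e^{4\varepsilon}V_+.$$

They are trivial if $\tau=\infty$. The lower bounds follow by exchanging $U$ and $Y$ and starting from the level $\alpha e^{-\delta}$. By monotonicity in the level, $R(Y,\alpha)$ and $V(Y,\alpha)$ lie in the same intervals.

By Theorem 2, outside a further event of probability at most $1/L$,

$$0\le V_+-V_-\le R_+-R_-\le R_-/L.$$

If $R_-=0$, all the counts vanish. Otherwise both FDPs lie in $[e^{-8\varepsilon}V_-/R_+,\ e^{8\varepsilon}V_+/R_-]$, an interval of length at most $C/L$, and the two rejection counts differ by at most $CR_-/L$. This proves the coupling assertions.

Finally, one-sided Gaussian tests with nonnegative correlations satisfy $E\,\mathrm{FDP}(Y,\alpha)\le\pi_0\alpha$ [Benjamini and Yekutieli (2001), Theorem 1.2 and Section 3.1]. Since the FDP lies in $[0,1]$, the last assertion follows. □

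5.3. *Gaussian approximation of the gene-set statistics.* The next lemma combines two established methods. One is Lindeberg replacement, applied to a single Chen–Qin statistic by Wang and Xu (2022). The other is Gaussian interpolation, applied to maxima of quadratic forms by Koike (2019).

LEMMA 4. *If (3.2) holds, $L\ge B$, and $Y$ is given by (3.3), then $\mathcal D_L(Q,Y)\le CL^6m^{-1/8}$ for a numerical constant $C$.*

PROOF. We may assume that $m^{1/4}\ge2L$, since otherwise the bound is trivial. We use the following facts.

(i) The $L^s$ norm of a maximum of $q$ variables is at most $q^{1/s}$ times the largest of their $L^s$ norms.

(ii) Martingale differences satisfy $\|\sum D_j\|_s^2\le(s-1)\sum\|D_j\|_s^2$ for $s\ge2$ [Rio (2009)].

(iii) Polynomials of degree at most two in Gaussian variables satisfy $\|\cdot\|_r\le r\|\cdot\|_2$, by hypercontractivity.

(iv) Every $f\in\mathcal F_L$ satisfies $|f(x)-f(y)|\le\min(2,\|\bar x-\bar y\|_\infty)$.

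(v) If $X$ is centered with covariance $\Sigma$ and satisfies (3.2), then $\|(X'AX)^{1/2}\|_r\le\kappa\{\operatorname{tr}(A\Sigma)\}^{1/2}$ for positive semidefinite $A$. This follows by diagonalizing $A$ and applying Minkowski's inequality in $L^{r/2}$.

*Step 1: studentization.* Put $\tilde T_g=T_g/s_g$. By conditioning, (3.2) and (v), the kernel that estimates $t_{il,g}$ has $L^{r/2}$ norm at most $C\kappa^4t_{il,g}$. The estimator is an average, over permutations, of means of $\lfloor n/4\rfloor$ independent copies of that kernel [Hoeffding (1963)]. By (ii),

$$\|\hat\sigma_g^2/\sigma_g^2-1\|_{r/2}\le C\kappa^4(r/n)^{1/2}.$$

Also $1\le\sigma_g^2/s_g^2\le n/(n-1)$. Hence $\zeta=\max_g|\hat\sigma_g^2/s_g^2-1|$ satisfies $E\zeta\le CB^4n^{-1/2}$. Treating $\zeta\le1/2$ and $\zeta>1/2$ separately, (iv) gives $|f(Q)-f(\tilde T)|\le CL\zeta$. Thus $\mathcal D_L(Q,\tilde T)\le CL^5n^{-1/2}$.

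*Step 2: increments.* List the vectors $(X_{1j}-\mu_1)/n_1$ and $-(X_{2j}-\mu_2)/n_2$ as $e_1,\ldots,e_{n_1+n_2}$. Let $\nu_j$ be the size of the sample containing $e_j$. The covariances of these vectors sum to $\Omega$, and $\operatorname{Var}(e_j)\preceq\Omega/\nu_j$. We have

$$T_g=\|\Pi_g\Delta\|^2+2\sum_j\langle\Delta,e_j\rangle_g+\sum_{j\ne k}a_{jk}\langle e_j,e_k\rangle_g,$$

where $a_{jk}=\nu_j/(\nu_j-1)$ within a sample and $a_{jk}=1$ across samples.

Allow any of the $e_j$ to be replaced by independent centered Gaussian vectors with the same covariances. All of them then satisfy (3.2) with $\kappa\sqrt r$ in place of $\kappa$. For an index set $I$ not containing $j$, put

$$D_{jg}(I)=\frac2{s_g}\Big\langle e_j,\ \Delta+\sum_{k\in I}a_{jk}e_k\Big\rangle_g.$$

Given $e_j$, fact (ii) bounds the $L^r$ norm of $\sum_{k\in I}a_{jk}\langle e_j,e_k\rangle_g$ by $2\kappa r(e_j'\Omega_ge_j)^{1/2}$. Furthermore, $Ee_j'\Omega_ge_j\le s_g^2/\nu_j$ and $\operatorname{Var}\langle e_j,\Delta\rangle_g\le\theta_gs_g^2/\nu_j$. With (v), this yields

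$$\|D_{jg}(I)\|_r\le C\kappa^2r^{3/2}(1+\theta_g^{1/2})\nu_j^{-1/2}.\tag{5.8}$$

Since $\tilde T_g-\theta_g=\sum_jD_{jg}(\{1,\ldots,j-1\})$ and $\sum_j\nu_j^{-1}=2$, facts (i) and (ii) give

$$E\max_g\frac{|\tilde T_g-\theta_g|}{1+\theta_g^{1/2}}\le CB^2.$$

The same bound holds for $Y$, and for the vector $T^*$ obtained from $\tilde T$ by making all observations Gaussian. For each of these three vectors, Markov's inequality shows that all coordinates with $\theta_g>m^{1/4}$ exceed $L$, except with probability $CB^2m^{-1/8}$. At that cost we fix those arguments of $f$ at $L$. From now on, $g$ and $h$ range over the indices for which $\theta_g,\theta_h\le m^{1/4}$.

*Step 3: Lindeberg replacement.* Replace the $e_j$ one at a time. Given the other observations, the statistic is a constant plus the vector $D_j=(D_{jg}(\{k:k\ne j\}))_g$, which is linear in $e_j$. The expected Taylor terms of orders zero, one and two are unchanged by the replacement. Each remainder is at most $\|D_j\|_\infty^3/6$. By (5.8) and (i),

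$$|Ef(\tilde T)-Ef(T^*)|\le C(B^2m^{1/8})^3\sum_j\nu_j^{-3/2}\le CB^6m^{-1/8}.$$

*Step 4: Gaussian data.* The difference of the sample means is now $\Delta+\Omega^{1/2}Z$, with $Z$ standard normal. Let $\hat\Omega$ be $\Omega$ with unbiased sample covariances in place of the $\Sigma_i$. Then

$$T_g^*=\theta_g+W_g+v_g'Z-\operatorname{tr}\{\Pi_g(\hat\Omega-\Omega)\}/s_g,\tag{5.9}$$

where

$$W_g=Z'A_gZ-\operatorname{tr}A_g,\qquad A_g=\Omega^{1/2}\Pi_g\Omega^{1/2}/s_g,\qquad v_g=2\Omega^{1/2}\Pi_g\Delta/s_g.$$

Here $2\operatorname{tr}(A_gA_h)=\rho_{gh}$, $\|A_g\|\le(2d)^{-1/2}$ and $\|v_g\|^2\le4\theta_gd^{-1/2}\le4m^{-1/4}$. The last term in (5.9) is a centered Gaussian quadratic form with variance at most $1/(n-1)$. By (i), (iii) and (iv), dropping the last two terms changes $Ef$ by at most $CBm^{-1/8}$.

Put $\Gamma_{gh}=2Z'A_gA_hZ$. Its mean is $\rho_{gh}$, and its variance is at most $8\|A_g\|^2\operatorname{tr}(A_h^2)\le2/d$. For $\varphi$ with bounded continuous first derivatives, Gaussian integration by parts gives

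$$E\{W_g\varphi(W)\}=\sum_hE\{\Gamma_{gh}\,\partial_h\varphi(W)\}.$$

Take $Y$ independent of $Z$, and let $U_t=\theta+\sqrt t\,W+\sqrt{1-t}\,(Y-\theta)$. Then

$$\frac d{dt}Ef(U_t)=\frac12\sum_{g,h}E\{(\Gamma_{gh}-\rho_{gh})\,\partial_g\partial_hf(U_t)\}.$$

Its absolute value is at most $E\max_{g,h}|\Gamma_{gh}-\rho_{gh}|\le CB^2d^{-1/2}$. Integrating over $t\in(0,1)$ and adding the errors from all four steps proves the lemma. □

PROOF OF THEOREM 1. Take $c=1/2100$ and $L=m^c$. Then $L\ge B\ge\log q$. For large $m$, Lemma 4 gives $\mathcal D_L(Q,Y)\le L^{-250}$. The matrix $\rho$ is the Gram matrix of the $\sqrt2A_g$ and has unit diagonal, so $Y$ is positive Gaussian. Also $\theta_g=0$ exactly when $H_{0g}$ holds. Theorem 3 now gives all the assertions. For bounded $m$ they hold after enlarging $C$. □

5.4. *The two examples.*

PROOF OF PROPOSITION 1. Take $q$ disjoint sets of $d$ genes, and let both populations be $N(0,I_p)$. The $Q_g$ are i.i.d. As $n_1=n_2\to\infty$ with $d$ fixed, their common law tends to that of $(\chi_d^2-d)/\sqrt{2d}$. Put $u=x\sqrt{2/d}$. By Stirling's formula, the density of this limit at $x\ge0$, divided by $\phi(x)$, is at least

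$$\frac{c_0}{1+u}\exp\Big[\frac d2\Big\{\log(1+u)-u+\frac{u^2}2\Big\}\Big]\ge c_0\exp\Big\{\frac{du^3}{6(1+u)}-u\Big\}.$$

Define $z$ by $\bar\Phi(z)=\alpha/q$. Then $z/d^{1/6}\to\infty$, so this ratio diverges uniformly over $x\ge z$. If $n$ grows fast enough, $qP(Q_1\ge z)\to\infty$. With probability tending to one BH makes a rejection, and every rejection is false. □

PROOF OF PROPOSITION 2. Let $K$, $k$ and $M$ be as in Section 5.1. Choose $y_*>0$ so large that $y_1=y_*+M(y_*)$ satisfies $y_1\phi(y_*)\le\alpha$, and put $k_*=k(y_*)$. The line $k_*(y_1-y)$ is tangent to $K$ at $y_*$. By convexity it lies below $K$ on $[0,\infty)$.

Let $\zeta$ be standard normal. Give $Y$ the coordinates

$$y_1-2j/k_*+\zeta\quad\text{and}\quad y_1-2j/k_*-\zeta,\qquad1\le j\le k_*y_1/2.$$

There are at most $q$ of these. Set the remaining coordinates equal to $\zeta$.

Choose $a_0>0$, independent of $q$, such that $a_0<\min\{y_*,M(y_*)\}$, $\bar\Phi(a_0)>\alpha$ and $k_*a_0\le K(y_1+a_0)$. Suppose that $|\zeta|\le a_0$. Then:

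- $N(Y,y)\le q<K(y)$ for $y\le a_0$;
- $N(Y,y)\le k_*(y_1-y)\le K(y)$ for $a_0<y\le y_1-a_0$;
- $N(Y,y)\le k_*a_0\le K(y)$ for $y_1-a_0<y\le y_1+a_0$;
- $N(Y,y)=0$ for $y>y_1+a_0$.

BH therefore rejects nothing at any level below $\alpha$. On the other hand, $N(Y,y_*)\ge K(y_*)-2$, and $K(y_*)$ is a fixed positive multiple of $q$. For a suitable $C$, BH at level $\alpha e^{C/q}$ makes at least $K(y_*)-2$ rejections. □
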